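# Dimension-free compressive process tomography with single-qubit operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a two-round protocol that estimates the Pauli-basis process matrix of any $n$-qubit channel from product inputs and single-qubit Pauli measurements. Its $\ell_2$ error exceeds that of the best $s$-sparse approximation by at most $\varepsilon$. At constant success probability it uses the channel $O(s^2\varepsilon^{-4}\log(s/\varepsilon))$ times, independently of $n$, and its postprocessing takes polynomial time. We also prove lower bounds for all adaptive protocols that choose a product input and a product measurement before each use. For small $\varepsilon\le s^{-1/2}$, with $s\ge5$ and $1/\varepsilon$ at most polynomial in $n$, they need $\Omega(s^2/\varepsilon^4)$ uses. For small entrywise error $\eta$, with $1/\eta$ at most polynomial in $n$, the upper and lower bounds meet at $\Theta(\eta^{-4}\log(1/\eta))$.

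---

A quantum process on $n$ qubits is described by $d^4$ numbers, where $d=2^n$. In a well-built device most of them are small, provided they are expressed in a basis suited to the intended gate. The task is then to find the few large ones, preferably without entangling operations, whose own errors would contaminate the result.

Shabani *et al.* [1] proposed compressive quantum process tomography for this task. Their main result is that $O(s\log d)$ random configurations and $\ell_1$ minimization give an estimate $\chi^\star$ of the process matrix $\chi$ with

$$\|\chi^\star-\chi\|_{\ell_2}\le \frac{C_1}{\sqrt s}\,\|\chi-\chi(s)\|_{\ell_1}+C_2\,\varepsilon. \tag{1}$$

Here $\chi(s)$ is the best $s$-sparse approximation and $\varepsilon$ bounds the noise in the data. This count leaves out the repetitions needed to bring the noise down to $\varepsilon$. Moreover, the concentration argument behind it involves a constant that grows with $d$ (Appendix A).

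Later work has treated related problems. Low Kraus rank reduces the cost of tomography, which remains exponential in $n$ [2,3]. Any prescribed entry of $\chi$ can be estimated efficiently [4]. Flammia and O'Donnell learn the whole diagonal to accuracy $\eta$ from $O(\eta^{-2}\log(n/\eta))$ unentangled probes [5]. Low-degree channels and nearly sparse unitaries can be learned in less restricted query models [6,7]. The closest results concern exactly sparse Lindblad generators probed with product states [8,9]. In particular, Zhou and Gong [9] reach entrywise accuracy $\eta$ in $\widetilde O(\Gamma^2M_0^2/\eta^4)$ experiments, given a sparsity budget $M_0$ and a strength bound $\Gamma$. The lower bounds quoted there scale as $\eta^{-2}$.

Here we strengthen (1) in the Pauli basis and in the gate basis of a constant-depth Clifford target. We remove the dependence on $d$ while counting every repetition, and we bound the error by the $\ell_2$ tail itself, with constant one. In the Pauli basis we then prove that the resulting quartic dependence on the accuracy is unavoidable for local protocols.

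Let $U$ be a known Clifford target, possibly the identity. Write the unknown channel as

$$\mathcal S(\rho)=U\Lambda(\rho)U^\dagger,\qquad \Lambda(\rho)=\sum_{P,Q}\chi_{PQ}\,P\rho Q,$$

where $P,Q\in\{I,X,Y,Z\}^{\otimes n}$. Then $\chi\ge0$ and $\operatorname{Tr}\chi=1$. The matrix used in [1] is $d$ times ours. The numbers $p_P=\chi_{PP}$ form a probability distribution, and

$$|\chi_{PQ}|^2\le p_Pp_Q. \tag{2}$$

A *local run* prepares a product state, applies $\mathcal S$ once, and performs a product of single-site measurements with finitely many outcomes. Each site may include a private ancilla. The state and the measurement are chosen before the run starts, and both are assumed ideal. A *local protocol* is a sequence of at most $N$ such runs, each chosen using private randomness and all earlier outcomes.

To describe the role of $U$, divide the operators $X_i,Z_i$ into classes $\mathcal G_1,\dots,\mathcal G_g$. Within a class, the operators $G$ must act on distinct qubits, and their images $UGU^\dagger$ must commute qubit by qubit. One can take $g=2$ for $U=I$, $g\le2\cdot4^D$ for a depth-$D$ circuit of two-qubit Clifford gates, and $g\le2n$ always (Appendix D).

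**Theorem 1.** *Let $0<\eta,\delta\le1/3$. There is a two-round local protocol, using Pauli eigenstates, Pauli measurements and no ancillas, with*

$$N=O\!\left(\frac{g}{\eta^4}\log\frac{g}{\eta\delta}\right)$$

*and postprocessing time polynomial in $n$, $1/\eta$ and $\log(1/\delta)$. For every channel, with probability at least $1-\delta$, its output satisfies*

$$|\chi^\star_{PQ}-\chi_{PQ}|\le\min\{|\chi_{PQ}|,\,3\eta\}\quad\text{for all }P,Q. \tag{3}$$

*On this event, simultaneously for all $s\ge1$ and with $\varepsilon=3\eta\sqrt s$,*

$$\|\chi^\star-\chi\|_{\ell_2}\le\|\chi-\chi(s)\|_{\ell_2}+\varepsilon, \tag{4}$$

$$\|\chi^\star-\chi\|_{\ell_2}\le\frac{1}{2\sqrt s}\|\chi-\chi(s)\|_{\ell_1}+\varepsilon, \tag{5}$$

$$\|\mathcal S^\star-\mathcal S\|_\diamond\le\|\chi-\chi(s)\|_{\ell_1}+\sqrt s\,\varepsilon, \tag{6}$$

*where $\mathcal S^\star$ is the linear map with process matrix $\chi^\star$.*

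For bounded $g$ and constant $\delta$, a bound of the form (1) therefore costs $O(s^2\varepsilon^{-4}\log(s/\varepsilon))$ runs, however many qubits there are. No sparsity promise is needed. The output is a list of nonzero entries and is not constrained to define a channel.

The first round finds every $P$ with $p_P\ge\eta^2$. By (2), an entry larger than $\eta$ requires $p_Pp_Q>\eta^2$, and fewer than $\eta^{-2}$ pairs meet this condition. The second round estimates the candidate pairs separately.

The flip-pattern sampling, the single-entry estimator and the use of positivity to discard entries all appear in [9]; see also [4,6,8]. The pruning step follows [5], and the final thresholding is classical [10]. Pruning the sampled patterns, instead of proceeding qubit by qubit, avoids a factor $\log n$. Selecting pairs by the product $p_Pp_Q$ removes the need for a sparsity budget. Appendices B–D give the proof.

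Estimating the pairs separately may look wasteful. Our second result shows that, in the worst case, local protocols cannot do essentially better.

**Theorem 2.** *Let $U=I$, and fix $\alpha>0$ and $C\ge1$. There is $c=c(\alpha,C)>0$ such that the following hold for every local protocol.*

*(i) Let $\eta\le c$, $\delta\le1/3$ and $n\ge\eta^{-\alpha}$. If for every channel $\|\chi^\star-\chi\|_{\ell_\infty}\le\eta$ with probability at least $1-\delta$, then*

$$N\ge c\,\eta^{-4}\log\frac1{\eta\delta}.$$

*(ii) Let $s\ge5$, $\varepsilon\le\min\{c,s^{-1/2}\}$ and $n\ge\varepsilon^{-\alpha}$. If for every channel $\|\chi^\star-\chi\|_{\ell_2}\le C\|\chi-\chi(s)\|_{\ell_2}+\varepsilon$ with probability at least $2/3$, then*

$$N\ge c\,s^2/\varepsilon^4.$$

*(iii) Let $s\ge1/c$, $\varepsilon=s^{-1/2}$ and $n\ge s^\alpha$. If for every channel (1) holds with $C_1=C$ and $C_2=1$ with probability at least $2/3$, then $N\ge c\,s^2/\varepsilon^4=c\,s^4$.*

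Part (i) matches Theorem 1 up to a constant, including the logarithm and the dependence on $\delta$. Parts (ii) and (iii) match it up to one logarithm. The range $\varepsilon\le s^{-1/2}$ is the range in which the last term of (6) is at most one.

The hard channels contain a few coherences hidden among many possible positions. Each coherence comes with many much smaller entries that cancel its signal, unless the measurement is tuned to its position. The positions are built from the Hadamard code. Parseval's identity then shows that one product measurement can be tuned to only a bounded number of them (Appendices E and F).

Joint measurements avoid this obstruction. For $U=I$, the matrix $\chi$ is the Choi state in the Bell basis, so $O(\eta^{-2}\log(1/\eta\delta))$ Bell samples contain every $P$ with $p_P\ge\eta^2$, except with probability $\delta/2$. Random Clifford measurements estimate any $M$ observables of Hilbert–Schmidt norm at most one, to accuracy $\eta$, from $O(\eta^{-2}\log(M/\delta))$ copies [11]. Apply this to the real and imaginary parts of the entries indexed by the sampled labels. By (2), this gives entrywise accuracy $\eta$ from $O(\eta^{-2}\log(1/\eta\delta))$ uses, quadratically fewer in $1/\eta$ than any local protocol needs.

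Finally, the second round cannot be dropped.

**Proposition 3.** *Let $U=I$, $1\le t<n$ and $s=2^{t+2}$. Suppose a local protocol chooses all its runs in advance, possibly at random. If it achieves $\ell_2$ error at most $s^{-1/2}$ with probability at least $2/3$ for every channel with exactly $s$-sparse $\chi$, then $N\ge\frac13\binom nt^{1/2}$.*

For $s$ of order $n$ this is $n^{\Omega(\log n)}$, whereas Theorem 1 needs $O(n^4\log n)$ runs. The proposition applies in particular to the random single-body configurations of [1], whatever the decoder. It is proved in Appendix G. Adaptivity separations for structured states appear in [12].

Several questions remain. We have not determined the optimal $\ell_2$ cost for $\varepsilon\gg s^{-1/2}$, or closed the logarithmic gap in (ii) and (iii). The lower bounds do not cover feed-forward within a run, and Theorem 2 does not apply to protocols that are promised exact sparsity. It would also be useful to extend Theorem 1 to non-Clifford targets and to imperfect preparations and measurements.

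## Appendix A: Norms and constants

The $\ell_q$ norms are entrywise: $\|M\|_{\ell_q}^q=\sum_{P,Q}|M_{PQ}|^q$ and $\|M\|_{\ell_\infty}=\max_{P,Q}|M_{PQ}|$. The matrix $\chi(s)$ keeps $s$ entries of largest modulus. The diamond norm is the completely bounded trace norm. Each map $\rho\mapsto UP\rho QU^\dagger$ has diamond norm one, so

$$\|\mathcal S^\star-\mathcal S\|_\diamond\le\|\chi^\star-\chi\|_{\ell_1}. \tag{A1}$$

The concentration argument in [1] assumes that the $m$ rows $\phi_i^\dagger$ of the sensing matrix $\Phi$ satisfy, for all $x\in\mathbb C^{d^4}$,

$$\frac{w_\ell}m\|x\|^2\le|\phi_i^\dagger x|^2\le\frac{w_u}m\|x\|^2,\qquad \mathbb E\|\Phi x\|^2\ge\ell\|x\|^2.$$

The first condition forces $w_\ell\le0$ and $\|\phi_i\|^2\le w_u/m$. Summing the second over an orthonormal basis then gives $w_u\ge\ell d^4$. Thus the range $w_u-w_\ell$ used in Hoeffding's inequality there is not bounded independently of $d$. We do not use that argument.

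## Appendix B: Three single-run estimators

Let $[A,P]$ be $0$ if the Pauli operators $A,P$ commute, and $1$ otherwise.

Given Pauli operators $A,B$, prepare a uniformly random vector from a product eigenbasis of $A$. Apply $\mathcal S$, and measure the signed Pauli operator $UBU^\dagger$ qubit by qubit. The product of the input eigenvalue and the measured eigenvalue is a sign $Y_{A,B}$ with

$$\mathbb E\,Y_{A,B}=\frac1d\operatorname{Tr}[B\Lambda(A)],\qquad \mathbb E\,Y_{A,A}=\sum_Pp_P(-1)^{[A,P]}. \tag{B1}$$

**Entries.** Fix $P,Q$. Draw $A$ uniformly and write $QAP=\zeta B$, with $B$ a Pauli operator and $|\zeta|=1$. Since $\mathbb E_A[APP'A]=\delta_{PP'}I$,

$$\mathbb E[\zeta Y_{A,B}]=\frac1d\sum_{P',Q'}\chi_{P'Q'}\,\mathbb E_A\operatorname{Tr}[QAPP'AQ']=\chi_{PQ}. \tag{B2}$$

**Syndromes.** Put $\sigma_j(P)=([G,P])_{G\in\mathcal G_j}$. The tuple $(\sigma_1(P),\dots,\sigma_g(P))$ determines $P$.

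One run samples $\sigma_j(P)$ with $P\sim p$. Prepare each qubit in a random eigenstate of its operator in $\mathcal G_j$, or of $Z$ if it has none. Measure all $UGU^\dagger$, $G\in\mathcal G_j$, in one product basis. Let $y_G$ record whether the eigenvalue has changed. For each $H\subseteq\mathcal G_j$, (B1) with $A=\prod_{G\in H}G$ gives

$$\mathbb E(-1)^{\sum_{G\in H}y_G}=\sum_Pp_P(-1)^{\sum_{G\in H}[G,P]}.$$

So $y$ and $\sigma_j(P)$ have the same Fourier coefficients, and hence the same distribution.

**Prefix probabilities.** For $u=(u_1,\dots,u_j)$, let $p(u)$ be the probability that $\sigma_i(P)=u_i$ for all $i\le j$. Draw a uniformly random subset $H$ of $\mathcal G_1\cup\dots\cup\mathcal G_j$. Let $A$ be the Pauli operator proportional to its product. By (B1) and orthogonality of characters,

$$\mathbb E\big[Y_{A,A}(-1)^{\sum_{G\in H}u_G}\big]=p(u). \tag{B3}$$

The experiment depends on $j$ but not on $u$.

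## Appendix C: Performance of the algorithm

Set $\tau=\eta^2$ and

$$N_1=\Big\lceil\frac1\tau\ln\frac{3g}{\tau\delta}\Big\rceil,\qquad N_2=\Big\lceil\frac{32}{\tau^2}\ln\frac{12gN_1}{\tau\delta}\Big\rceil,\qquad N_3=\Big\lceil\frac4\tau\ln\frac{108}{\tau\delta}\Big\rceil.$$

1. *First round.* For each $j$, draw $N_1$ syndromes and let $\mathcal L_j$ be the set of values seen. Independently, perform $N_2$ runs of the prefix experiment for $j$.
2. *Pruning.* Let $T_0$ contain only the empty prefix. For $j=1,\dots,g$, compute the empirical mean $\hat p(u)$ in (B3) for each $u\in T_{j-1}\times\mathcal L_j$. Let $T_j$ contain those $u$ with $\hat p(u)\ge3\tau/4$. Abort if $|T_j|>2/\tau$. Identify $T_g$ with a set of Pauli operators.
3. *Second round.* Let $\mathcal C=\{(P,Q)\in T_g^2:\hat p_P\hat p_Q\ge\tau/4\}$. Abort if $|\mathcal C|>9/\tau$. For each pair in $\mathcal C$, let $\tilde\chi_{PQ}$ be the mean of $N_3$ runs of (B2).
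4. *Thresholding.* Set $\chi^\star_{PQ}=\tilde\chi_{PQ}$ if $(P,Q)\in\mathcal C$ and $|\tilde\chi_{PQ}|>2\eta$. Set all other entries to zero.

The number of runs is at most $g(N_1+N_2)+9N_3/\tau$, which is the bound in Theorem 1.

Call $P$ *heavy* if $p_P\ge\tau$. There are at most $1/\tau$ heavy operators. The probability that some $\mathcal L_j$ misses the syndrome of one of them is at most $g\tau^{-1}e^{-\tau N_1}\le\delta/3$.

The prefix data for $j$ are independent of $T_{j-1}\times\mathcal L_j$. By Hoeffding's inequality, a tested prefix has error above $\tau/4$ with probability at most $2e^{-N_2\tau^2/32}$. At most $2gN_1/\tau$ prefixes are tested, so this happens for one of them with probability at most $\delta/3$.

Suppose neither failure occurs. Every retained prefix has $p(u)\ge\tau/2$, so step 2 does not abort. Every prefix of a heavy operator is retained. For $P\in T_g$ we have $p_P/2\le\hat p_P\le3p_P/2$. Hence $\sum_{P,Q\in T_g}\hat p_P\hat p_Q\le9/4$, and step 3 does not abort.

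If $|\chi_{PQ}|>\eta$, then $p_Pp_Q>\tau$ by (2). Both operators are then heavy, and $(P,Q)\in\mathcal C$.

Hoeffding's inequality for the real and imaginary parts shows that $|\tilde\chi_{PQ}-\chi_{PQ}|\le\eta$ throughout $\mathcal C$, except with probability $(9/\tau)\,4e^{-N_3\tau/4}\le\delta/3$. A retained entry then has error at most $\eta<|\chi_{PQ}|$. A discarded entry has error $|\chi_{PQ}|\le3\eta$. This proves (3).

In (3), use the bound $3\eta$ on the $s$ largest entries and the bound $|\chi_{PQ}|$ on the others. This gives (4) and, with (A1), also (6). Finally, let $\beta=\|\chi-\chi(s)\|_{\ell_1}$. Then

$$\|\chi^\star-\chi\|_{\ell_2}^2\le9\eta^2s+3\eta\beta\le\Big(3\eta\sqrt s+\frac\beta{2\sqrt s}\Big)^2,$$

which is (5).

## Appendix D: Gate bases and classical postprocessing

For $U=I$, take the classes $\{X_i\}$ and $\{Z_i\}$. Singleton classes work for any Clifford $U$.

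In a depth-$D$ circuit, forward and backward light cones contain at most $2^D$ qubits. The forward cone of an operator $X_i$ or $Z_i$ therefore meets the cones of at most $2\cdot4^D$ such operators, counting itself. Greedy colouring gives at most $2\cdot4^D$ classes, each with pairwise disjoint cones.

Conjugating a Pauli operator by $U$ takes polynomial time, given the Clifford tableau of $U$. Step 2 takes $O(ngN_1N_2/\tau)$ operations, and step 3 examines $O(\tau^{-2})$ pairs. This completes the proof of Theorem 1. ∎

## Appendix E: A sum rule for local measurements

The hard channels have the form $\rho\mapsto\sum_{x,y}\chi_{xy}Z^x\rho Z^y$, with $x,y$ bit strings and $Z^x=\bigotimes_qZ^{x_q}$. Kets $|x\rangle$ below label rows of the process matrix, and strings are added modulo two.

Fix a local run with input $\rho_q$ and measurement $\{M_{q,o}\}_o$ at site $q$. For $x,y\in\{0,1\}$ let

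$$E_q(o)_{xy}=\operatorname{Tr}[M_{q,o}Z^x\rho_qZ^y].$$

This is a $2\times2$ Gram matrix. Its diagonal entries $\pi_q^0(o)$ and $\pi_q^1(o)$ are probability distributions in $o$, and $|E_q(o)_{01}|^2\le\pi_q^0(o)\pi_q^1(o)$. Define

$$F_q=\sum_o\sqrt{\pi_q^0(o)\pi_q^1(o)},\qquad \langle M\rangle_o=\sum_{x,y}M_{xy}\prod_qE_q(o_q)_{x_qy_q}.$$

The functional $\langle\cdot\rangle_o$ is positive and factorizes over tensor products. The outcome $o$ has probability $\langle\chi\rangle_o$.

**A register.** Fix an integer $r\ge1$ and let $m=2^\ell\ge4$, with $\ell$ even. A register has $r$ blocks. Each block has $r$ segments, and each segment has $m$ qubits indexed by $i\in\mathbb F_2^\ell$.

Choose a set $\mathcal W$ of $\sqrt m$ nonzero vectors in $\mathbb F_2^\ell$. For $a=(a_1,\dots,a_r)\in\mathcal W^r$, let $x_a$ have the bit $a_j\cdot i$ at position $i$ of every segment of block $j$. These strings are distinct and nonzero. Put $x_0=0$.

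On one block, let $\mathbf 1_0$ be the point mass at the zero string. Let $\nu$ be uniform on the strings with exactly one $1$ in each segment. For $b\in\mathcal W$, let $\nu_b$ be $\nu$ conditioned on all the ones lying at positions with $b\cdot i=0$. Thus $\nu_b\le2^r\nu$. On the register define

$$\mu=\bigotimes_{j=1}^r\frac{\mathbf 1_0+\nu}2,\qquad f_a=\bigotimes_{j=1}^r(\mathbf 1_0-\nu_{a_j}),\qquad L=2^{r(r+1)}.$$

Every string in the support of $f_a$ is disjoint from $x_a$, and

$$f_a(0)=1,\qquad\sum_ef_a(e)=0,\qquad|f_a|=\bigotimes_j(\mathbf 1_0+\nu_{a_j})\le L\mu. \tag{E1}$$

Finally, let

$$\kappa_a=\sum_e\mu(e)|x_a+e\rangle\langle x_a+e|,\qquad D_a=\sum_ef_a(e)|x_a+e\rangle\langle e|,$$

where $\kappa_a$ is also defined for $a=0$. For $\mathcal A\subseteq\mathcal W^r$, let $\bar\kappa_{\mathcal A}$ be the average of $\kappa_a$ over $a\in\mathcal A$.

**Lemma 4.** *For every local run and every nonempty $\mathcal A\subseteq\mathcal W^r$, with the convention $0/0=0$,*

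$$\sum_{a\in\mathcal A}\sum_o\frac{|\langle D_a\rangle_o|^2}{\langle\kappa_0+\bar\kappa_{\mathcal A}\rangle_o}\le J:=L(48r)^r.$$

*Proof.* Let $K=|\mathcal A|\le m^{r/2}$. Let $V_j$ be the sum of $1-F_q$ over block $j$. Let $V_j(b)$ be the part of this sum coming from positions with $b\cdot i=1$.

Fix $a$, and denote its inner sum by $J_a$. Let $\Pi^0$ and $\Pi^1$ be the products of $\pi_q^0$ and of $\pi_q^1$ over the support of $x_a$. On the remaining qubits of block $j$, put

$$\varphi_j=\prod_q\pi_q^0,\qquad\varphi_j'=\mathbb E_{e\sim\nu_{a_j}}\prod_q\pi_q^{e_q}.$$

The Gram inequality and (E1) give, for every outcome,

$$|\langle D_a\rangle|^2\le\Pi^0\Pi^1\prod_j(\varphi_j-\varphi_j')^2,\qquad \langle\kappa_0+\bar\kappa_{\mathcal A}\rangle\ge\frac{\Pi^0+\Pi^1/K}L\prod_j(\varphi_j+\varphi_j').$$

The factors involve disjoint sets of sites. Summing each over its own outcomes,

$$J_a\le L\left(\sum\frac{\Pi^0\Pi^1}{\Pi^0+\Pi^1/K}\right)\prod_j\left(\sum\frac{(\varphi_j-\varphi_j')^2}{\varphi_j+\varphi_j'}\right). \tag{E2}$$

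The denominator in the first bracket is at least $\Pi^0$ and at least $\sqrt{\Pi^0\Pi^1/K}$. Since $F_q\le e^{-(1-F_q)}$, this bracket is at most

$$\min\{1,\sqrt K\,e^{-\sum_jV_j(a_j)}\}\le\prod_j\min\{1,\sqrt K\,e^{-V_j(a_j)}\}.$$

For the other brackets, note that $(\varphi-\varphi')^2/(\varphi+\varphi')$ is convex in $\varphi'$ and at most $2(\sqrt\varphi-\sqrt{\varphi'})^2$. Hence the $j$th bracket is at most

$$4\,\mathbb E_{e\sim\nu_{a_j}}\Big[1-\prod_{q:e_q=1}F_q\Big]\le4\,\mathbb E_{e\sim\nu_{a_j}}\sum_{q:e_q=1}(1-F_q)\le\frac{8V_j}m.$$

The last step uses $\Pr[e_q=1]\le2/m$.

Insert these bounds in (E2) and sum the resulting upper bound over all $a\in\mathcal W^r$. The sum factorizes over blocks. It therefore suffices to show, for each block, that

$$\sum_{b\in\mathcal W}\frac Vm\min\{1,\sqrt K\,e^{-V(b)}\}\le6r. \tag{E3}$$

We may assume $V>0$. Let $v_i\in[0,r]$ be the sum of $1-F_q$ over the $r$ qubits of the block at position $i$. Then $\sum_iv_i(-1)^{b\cdot i}=V-2V(b)$. By Parseval's identity,

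$$\sum_{b\in\mathbb F_2^\ell}(V-2V(b))^2=m\sum_iv_i^2\le mrV.$$

So at most $4mr/V$ vectors $b$ have $V(b)<V/4$. They contribute at most $4r$ to (E3).

For every other $b$, use

$$V\min\{1,\sqrt K\,e^{-V/4}\}\le2\ln K+2\le r\ln m+2.$$

The first inequality is clear for $V\le2\ln K$. For $V=2\ln K+z$ it follows from $ze^{-z/4}\le2$. These vectors contribute at most $(r\ln m+2)/\sqrt m\le r+1$. This proves (E3). ∎

## Appendix F: Lower bounds from the sum rule

**The channels.** Fix an integer $r>4/\alpha$. Choose $0<w\le1/2$ and integers $k\ge1$ and $K\ge h:=2k$. Let $m\ge4$ be the least power of four with $m^{r/2}\ge K$.

Use two registers, with label sets $\mathcal A,\mathcal B\subseteq\mathcal W^r$ of sizes $h$ and $K$. They occupy

$$2r^2m\le8r^2K^{2/r} \tag{F1}$$

qubits. On any further qubits the channel is the identity, so their outcomes carry no information. Put

$$\omega_1=\tfrac12(\kappa_0+\bar\kappa_{\mathcal A}),\qquad\omega_2=(1-w)\kappa_0+w\bar\kappa_{\mathcal B},$$

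$$\Delta_{ab}=D_a\otimes D_b^\dagger+D_a^\dagger\otimes D_b,\qquad\gamma=\frac1{8L^2}\sqrt{\frac w{hK}}.$$

A *matching* is a set $\theta\subseteq\mathcal A\times\mathcal B$ in which no $a$ and no $b$ is repeated. For each matching define

$$\chi^\theta=\omega_1\otimes\omega_2+\gamma\sum_{(a,b)\in\theta}\Delta_{ab}.$$

For $\lambda>0$ we have $\pm(|u\rangle\langle v|+|v\rangle\langle u|)\le\lambda|u\rangle\langle u|+\lambda^{-1}|v\rangle\langle v|$. Apply this term by term, with (E1) and $\lambda=\sqrt{K/(wh)}$, to obtain

$$\pm\gamma\Delta_{ab}\le\frac1{8h}\,\kappa_a\otimes\kappa_0+\frac w{8K}\,\kappa_0\otimes\kappa_b.$$

Summed over a matching, the right side is at most $\frac18\bar\kappa_{\mathcal A}\otimes\kappa_0+\frac w8\kappa_0\otimes\bar\kappa_{\mathcal B}\le\frac12\omega_1\otimes\omega_2$. Therefore

$$\chi^\theta\ge\tfrac12\,\omega_1\otimes\omega_2\ge\frac w4(\kappa_0+\bar\kappa_{\mathcal A})\otimes(\kappa_0+\bar\kappa_{\mathcal B})\ge0. \tag{F2}$$

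Trace preservation means $\sum_{x,y}\chi_{xy}Z^{x+y}=I$. The diagonal matrix $\omega_1\otimes\omega_2$ contributes $I$. Each $\Delta_{ab}$ contributes zero, because $\sum_ef_a(e)=0$. So every $\chi^\theta$ defines a channel.

Call the entry in row $(x_a,0)$ and column $(0,x_b)$ the *marker* of $(a,b)$. The row and column of any nonzero entry of $\Delta_{a'b'}$ add to $(x_{a'},x_{b'})$, so only $\Delta_{ab}$ can contribute to this marker. Its first term contributes $f_a(0)f_b(0)=1$. Its second contributes nothing, since $f_a(x_a)=0$. Thus the marker equals $\gamma$ if $(a,b)\in\theta$, and zero otherwise.

Given an estimate $\chi^\star$, let $\hat\theta$ be the set of pairs whose estimated marker has modulus above $\gamma/2$.

**The information in $N$ runs.** We average relative entropies over alternatives, as in lower bounds for bandit problems [13].

Let $\theta$ be a matching of size $k-1$. It can be extended by a pair $\xi=(a,b)$ in exactly $(h-k+1)(K-k+1)\ge hK/4$ ways. Let $p^\theta$ be the outcome distribution of one fixed run. The inequality $\mathrm{KL}(p\|p')\le\sum(p-p')^2/p'$ and (F2) give

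$$\mathrm{KL}(p^\theta\|p^{\theta+\xi})\le\frac{16\gamma^2}w\left(\sum_o\frac{|\langle D_a\rangle_o|^2}{\langle\kappa_0+\bar\kappa_{\mathcal A}\rangle_o}\right)\left(\sum_{o'}\frac{|\langle D_b\rangle_{o'}|^2}{\langle\kappa_0+\bar\kappa_{\mathcal B}\rangle_{o'}}\right).$$

By Lemma 4, the sum over $\xi$ is at most $16\gamma^2J^2/w\le J^2/(4hK)$, whichever run is chosen.

Let $\mathbb P^\theta$ be the distribution of the full transcript, including the protocol's randomness. In the chain rule for $\mathrm{KL}(\mathbb P^\theta\|\mathbb P^{\theta+\xi})$, histories are averaged under $\mathbb P^\theta$, which does not depend on $\xi$. We may therefore sum over $\xi$ run by run. Taking $\theta$ uniform and $\xi$ a uniform extension, we obtain

$$\mathcal I:=\mathbb E_{\theta,\xi}\,\mathrm{KL}(\mathbb P^\theta\|\mathbb P^{\theta+\xi})\le\frac{NJ^2}{(hK)^2}. \tag{F3}$$

Under this choice, $\theta'=\theta+\xi$ is a uniform matching of size $k$, and $\xi$ is uniform in $\theta'$. Also, $\mathcal I$ is the relative entropy between the two joint distributions of $(\theta,\xi,\text{transcript})$. Data processing thus applies to any event involving these three variables.

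**Proof of (i).** Take $w=1/2$ and $K=h=2k$, with $k$ the largest integer for which $\gamma>2\eta$. Then $k=\Theta(1/\eta)$ and $K\le1/\eta$. For small $\eta$, we have $k\ge3$ and (F1) is at most $\eta^{-\alpha}$.

An estimate with entrywise error at most $\eta$ identifies the matching exactly. So the event $\hat\theta=\theta$ has probability at least $1-\delta$ under $\chi^\theta$. Under $\chi^{\theta'}$, the $k$ events $\hat\theta=\theta'-\xi$ are disjoint failures, so their average probability is at most $\delta/k$. Data processing gives

$$\mathcal I\ge(1-\delta)\ln\frac k\delta-\ln2\ge\frac13\ln\frac k\delta.$$

By (F3), $N=\Omega(k^4\ln(k/\delta))$, which proves (i).

**A common step for (ii) and (iii).** Suppose that for every matching of size $k-1$ or $k$, the protocol achieves

$$\|\chi^\star-\chi\|_{\ell_2}\le\gamma\sqrt k/10 \tag{F4}$$

with probability at least $2/3$. Each misclassified pair adds at least $\gamma^2/4$ to the squared error. So on success $\hat\theta$ misclassifies at most $k/25$ pairs.

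Under $\chi^{\theta'}$, the event $\xi\in\hat\theta$ then has probability at least $\frac23\cdot\frac{24}{25}$. Under $\chi^\theta$, it has probability at most $\frac13+\frac{k/25}{hK/4}\le\frac13+\frac1{25}$. The gap exceeds $1/4$, so Pinsker's inequality gives $\mathcal I\ge1/8$. By (F3),

$$N\ge\frac{(hK)^2}{8J^2}. \tag{F5}$$

To verify (F4) we will use $\gamma\sqrt k\ge\sqrt{w/K}/(12L^2)$.

**Proof of (ii).** Choose

$$w=(360CL^2)^{-2},\qquad K=\lfloor w^2/\varepsilon^2\rfloor,\qquad k=\min\{\lfloor(s-1)/4\rfloor,\lfloor K/2\rfloor\}.$$

For small $\varepsilon$, we have $K\ge9/w^2$ and (F1) is at most $\varepsilon^{-\alpha}$. Since $s\le\varepsilon^{-2}$, we also have $k=\Omega(s)$.

Away from zero, the distributions $\mu$ and $\mu\otimes\mu$ take values at most $m^{-r}\le K^{-2}$. Their restrictions to nonzero strings therefore have $\ell_2$ norm at most $1/K$. This has three consequences:

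- Outside the $h+1$ diagonal entries at $x_a$, $a\in\mathcal A\cup\{0\}$, the matrix $\omega_1$ has $\ell_2$ norm at most $1/K$.
- Outside the diagonal entry at $0$, the matrix $\omega_2$ has $\ell_2$ norm at most $w/\sqrt K+1/K$.
- Outside its marker and the transposed entry, $\Delta_{ab}$ has $\ell_2$ norm at most $2L^2/K$.

Both $\omega_1$ and $\omega_2$ have $\ell_2$ norm at most one, and $2k\gamma L^2\le1$. For $|\theta|\le k$, keeping at most $h+1+2k\le s$ entries therefore gives

$$\|\chi^\theta-\chi^\theta(s)\|_{\ell_2}\le\frac w{\sqrt K}+\frac3K\le\frac{2w}{\sqrt K}.$$

Since $\varepsilon\le w/\sqrt K$, the assumed guarantee bounds the error by

$$\frac{3Cw}{\sqrt K}=\frac{\sqrt{w/K}}{120L^2}\le\frac{\gamma\sqrt k}{10}.$$

So (F4) holds, and (F5) gives $N=\Omega(s^2/\varepsilon^4)$.

**Proof of (iii).** Take $w=1/2$ and $K=h=2k$. By (E1), $\|\chi^\theta\|_{\ell_1}\le1+2k\gamma L^2\le2$ whenever $|\theta|\le k$. The assumed guarantee thus bounds the error by $(2C+1)/\sqrt s$.

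Here $\gamma\sqrt k=1/(16\sqrt2\,L^2\sqrt k)$. Let $k$ be the largest integer for which this is at least $10(2C+1)/\sqrt s$. For large $s$, we have $k=\Theta(s)$ and $K\le s$, and (F1) is at most $s^\alpha$. So (F4) holds, and (F5) gives $N=\Omega(s^4)$. This completes the proof of Theorem 2. ∎

## Appendix G: Configurations fixed in advance

For a set $T$ of $t$ qubits, let $\mathbf 0$ and $\mathbf 1$ be the constant strings on its complement. Define

$$\chi^{T,\pm}=2^{-t}\sum_{z\in\{0,1\}^T}|\psi_z^\pm\rangle\langle\psi_z^\pm|,\qquad|\psi_z^\pm\rangle=\frac{|z,\mathbf 0\rangle\pm(-1)^{|z|}|z,\mathbf 1\rangle}{\sqrt2}.$$

These matrices are positive and have $s=2^{t+2}$ nonzero entries. They define channels because $\sum_z(-1)^{|z|}=0$. Their $\ell_2$ distance is $\sqrt{8/s}>2/\sqrt s$. A protocol as in Proposition 3 therefore distinguishes them, and for every $T$ the two transcript distributions are at total variation distance at least $1/3$.

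Fix one run, and let $\tau_q$ be the total variation distance between $\pi_q^0$ and $\pi_q^1$. The Cauchy–Schwarz inequality gives $\tau_q^2+F_q^2\le1$. The two outcome probabilities differ by

$$2^{-t}\prod_{q\in T}(\pi_q^0-\pi_q^1)\cdot2\operatorname{Re}\prod_{q\notin T}(E_q)_{01}.$$

Their total variation distance is thus at most $b_T=\prod_{q\in T}\tau_q\prod_{q\notin T}F_q$. Since

$$\sum_Tb_T^2\le\prod_q(\tau_q^2+F_q^2)\le1,$$

the average of $b_T$ over all $T$ of size $t$ is at most $\binom nt^{-1/2}$.

Condition on the protocol's choice of runs. The runs are then independent, so total variation distance is subadditive over them. Averaging over $T$ and over that choice gives $1/3\le N\binom nt^{-1/2}$. ∎
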